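# On the number of Newton systems needed by a feasible barrier algorithm to approximate KKT points of nonconvex problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Barrier algorithms solve convex quadratic programs in $n$ variables with a number of Newton systems that grows like $\sqrt n$. For indefinite quadratic programs, the analyses descending from Ye's 1998 method need on the order of $n/\epsilon$ steps, or more, to reach a KKT point with relative complementarity $\epsilon$. We show that the square root survives without convexity. Given a bounded feasible set and an approximate analytic center, a feasible descent method reaches such a point after $O(\sqrt n\,(1/\epsilon+\log n))$ linear systems. It needs no inertia correction and no trust-region subproblems. For objectives whose Hessian has a known Lipschitz constant, a variant reaches tolerance $\varepsilon\le1$ with $O(\varepsilon^{-3/2})$ derivative evaluations, all strictly feasible, and $O(\sqrt n\,\varepsilon^{-5/4}+\varepsilon^{-3/2})$ linear systems. The results are first-order and assume exact arithmetic. They extend to every compact convex set with a $\nu$-self-concordant barrier, with $\nu$ in place of $n$.

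**Keywords** Linearly constrained optimization · Feasible barrier methods · Nonconvex quadratic programming · Worst-case complexity

**Mathematics Subject Classification** 90C20 · 90C26 · 90C51 · 90C60

## 1 Introduction

A feasible barrier algorithm spends its effort on evaluations of the objective and on Newton systems. Birgin et al. (2021) developed such an algorithm for expensive objectives and linear constraints. As in Ipopt (Wächter and Biegler 2006), nonconvexity is handled by correcting the inertia of the Newton matrix. They proved that limit points are KKT points, assuming among other things that the corrected matrices are uniformly positive definite on the null space of the constraints. Their theory bounds neither cost. We ask how small the two costs can be made.

The problem is

$$\text{Minimize } f(x)\ \text{ subject to }\ Ax=b \text{ and } \ell\le x\le u, \tag{1}$$

where $A\in\mathbb R^{m\times n}$ has full row rank and $m<n$. The feasible set $\mathcal F$ is assumed bounded, and the set $\mathcal F_0$ of feasible points with $\ell<x<u$ is assumed nonempty. We call $x\in\mathcal F$ an *$(\varepsilon,\varepsilon_d)$-KKT point* if there are $\lambda$ and $z_\ell,z_u\ge0$ such that

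$$\|\nabla f(x)+A^T\lambda-z_\ell+z_u\|\le\varepsilon_d,\qquad z_\ell^T(x-\ell)+z_u^T(u-x)\le\varepsilon . \tag{2}$$

Infinite bounds and their multipliers are omitted. With $\varepsilon_d=0$ and convex $f$, condition (2) is the usual certificate that $f(x)$ is within $\varepsilon$ of the minimum. Let $R=\max_{\mathcal F}f-\min_{\mathcal F}f$, so that $\epsilon=\varepsilon/R$ is the relative tolerance.

For linear programming, Renegar (1988) replaced the factor $n$ in the iteration bound of Karmarkar (1984) by $\sqrt n$. Nesterov and Nemirovskii (1994) extended this to convex programming. Square-root bounds are also known for complementarity problems with bounded handicap; see Ma et al. (2026).

For indefinite quadratic programs, finding a KKT point is CLS-complete (Fearnley et al. 2025), so a bound polynomial in $n$ and $\log(1/\epsilon)$ is not expected. Ye (1998) obtained nearly linear dependence on $1/\epsilon$ with an interior trust-region method. This approach was developed by Ge et al. (2011), Haeser et al. (2019), and Su et al. (2026). In analyses of this kind, a step is certified to reduce the barrier function by at most a constant multiple of the barrier parameter $\mu$, while (2) requires $\mu\approx\varepsilon/n$. They therefore give at best $n/\epsilon$ steps. The Frank–Wolfe method needs $O(1/\epsilon^2)$ linear programs (Lacoste-Julien 2016), or about $\sqrt n/\epsilon^2$ Newton systems. We know of no published bound better than the smaller of these two.

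For objectives with Lipschitz Hessians, cubic regularization needs $O(\varepsilon_d^{-3/2})$ evaluations under convex constraints (Cartis et al. 2012). This order is optimal without constraints (Carmon et al. 2020), but each constrained iteration requires a nonconvex constrained subproblem. Barrier methods of the same order were given by Haeser et al. (2019), O'Neill and Wright (2021), He and Lu (2023), and Dvurechensky and Staudigl (2025). They also provide second-order guarantees, which we do not. When they are required to meet (2), their bounds multiply $\varepsilon^{-3/2}$ by a power of $n$.

We prove the following, in exact arithmetic and given an approximate analytic center of $\mathcal F$. Computing that center involves only the constraints.

1. If $f$ is quadratic and $0<\varepsilon\le R$, a monotone method started at any feasible point finds an $(\varepsilon,0)$-KKT point with
$$O\big(\sqrt n\,(R/\varepsilon+\log n)\big)$$
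linear systems (Theorem 1). Up to logarithmic factors, this takes $n^3R/\varepsilon$ arithmetic operations (Corollary 1).

2. If $\nabla^2f$ has a known Lipschitz constant $M$, an $(\varepsilon,\varepsilon_d)$-KKT point is found with $O(\Delta/\eta)$ derivative evaluations and
$$O\big(\sqrt n\,\Delta/\sqrt{\varepsilon\eta}+\Delta/\eta\big)$$
linear systems (Theorem 2). Here $\eta$ is of order $\min\{\varepsilon,\varepsilon_d^{3/2}/\sqrt M\}$. The quantity $\Delta$ is the sum of $\varepsilon$, the initial optimality gap, and a known bound on the range over $\mathcal F$ of the initial linearization of $f$.

The method keeps two feasible sequences. One takes short steps in the barrier metric and need not become stationary. The other is a running average of points next to the first, and it is the one returned. Each sequence has its own merit function. Combining the two decreases produces the square root.

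Several ingredients have precedents. The averaged sequence follows a smoothed Frank–Wolfe flow, known in game theory as the perturbed best-response dynamic (Hofbauer and Sandholm 2002). The other follows a Hessian–Riemannian gradient flow (Alvarez et al. 2004; Coucheney et al. 2015). Their correspondence is related to the duality between conditional gradient and mirror descent methods (Bach 2015). Our linear system resembles the complex-coefficient integration scheme of Rosenbrock (1963). Certifying stationarity at an average by means of a Lipschitz Hessian appears, for example, in Cutkosky et al. (2023). What is new here is the joint use of the two merit functions to count Newton systems, and a discretization for which that count can be proved.

Section 2 describes the method and Section 3 proves the complexity bounds. Section 4 treats the linear algebra, and Section 5 discusses limitations.

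**Notation** $\|\cdot\|$ is the Euclidean norm. Constants hidden in $O(\cdot)$ in the theorems are absolute. In Sections 2 and 3 we identify $\{x:Ax=b\}$ isometrically with $\mathbb R^{n-m}$, so all gradients and Hessians are reduced ones. We write

$$\operatorname{gap}(x,g)=\max_{v\in\mathcal F}g^T(x-v),\qquad \operatorname{osc}(g)=\max_{v,v'\in\mathcal F}g^T(v-v').$$

By linear programming duality, (2) holds if and only if

$$\|\nabla f(x)-\hat g\|\le\varepsilon_d\quad\text{and}\quad \operatorname{gap}(x,\hat g)\le\varepsilon\qquad\text{for some }\hat g. \tag{3}$$

For a general convex set $\mathcal F$, we take (3) as the definition.

## 2 Proposed barrier method

Let $\mathcal F$ be a compact convex set with nonempty interior $\mathcal F_0$, and let $B$ be a $\nu$-self-concordant barrier for it, with $\nu\ge1$. For problem (1), take $B(x)=-\sum\log(x_i-\ell_i)-\sum\log(u_i-x_i)$, summed over the finite bounds, so that $\nu\le2n$. Define

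$$\|d\|_y=(d^T\nabla^2B(y)d)^{1/2},\qquad D_B(x,y)=B(x)-B(y)-\nabla B(y)^T(x-y).$$

Let $\|\cdot\|_y^*$ be the dual norm and let $\omega(t)=t-\log(1+t)$. We use the following standard facts (Nesterov 2004, Sect. 4.1 and Theorems 4.2.4 and 4.2.7), valid for $y\in\mathcal F_0$.

**(B1)** If $t=\|d\|_y<1$, then $y+d\in\mathcal F_0$, $\ \|\cdot\|^*_{y+d}\le\|\cdot\|_y^*/(1-t)$, and
$$D_B(y+d,y)\le\frac{t^2}{2(1-t)},\qquad \|\nabla B(y+d)-\nabla B(y)-\nabla^2B(y)d\|_y^*\le\frac{t^2}{1-t}.$$

**(B2)** $\|\nabla B(y)\|_y^*\le\sqrt\nu$. For $x\in\mathcal F_0$, the number $a=\nabla B(y)^T(y-x)$ exceeds $-\nu$, and
$$D_B(x,y)\ge\omega(\|x-y\|_y),\qquad D_B(x,y)\ge\nu\,\omega(a/\nu).$$

**(B3)** If $\|c+\nabla B(y)\|_y^*\le1/2$, then $\operatorname{gap}(y,c)\le\nu+\sqrt\nu+1/2\le5\nu/2$.

The next calculation motivates the method and is not used in the proofs. Let $f$ be quadratic with Hessian $Q$, let $\varphi=f+\mu B$ with $\mu=\varepsilon/(8\nu)$, and consider

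$$\nabla f(x)+\mu\nabla B(y)=0,\qquad \dot x=y-x.$$

The point $y$ nearly minimizes the linearization of $f$ at $x$. Hence $f(x)$ decreases at a rate of order $\varepsilon$ or more while $\operatorname{gap}(x,\nabla f(x))>\varepsilon$. This can last for a time $T=O(R/\varepsilon)$.

Now differentiate the first equation. Since $Q(y-x)=\nabla f(y)-\nabla f(x)=\nabla\varphi(y)$, we get $\mu\nabla^2B(y)\dot y=-\nabla\varphi(y)$. So $\varphi(y)$ decreases at the rate $\mu\|\dot y\|_y^2$, whatever the inertia of $Q$. If we neglect the initial barrier value, the Cauchy–Schwarz inequality bounds the length of the path of $y$ by$$\int_0^T\|\dot y\|_y\,dt\le\sqrt{TR/\mu}=O(\sqrt\nu R/\varepsilon).$$

It remains to follow such a path with a bounded number of linear systems per unit of length. An explicit step is unstable under large positive curvature. The usual implicit step has the matrix $\mu\nabla^2B+\alpha Q$, which may be singular. We therefore use two displacements: $d$ moves $y$, and $p$ selects the point towards which $x$ moves.

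Fix $\delta=1/350$. A pair $(y,g)$ is *centered* if $y\in\mathcal F_0$ and

$$\|g/\mu+\nabla B(y)\|_y^*\le\delta .$$

A symmetric matrix $P$ is *admissible at $y$* if $\nabla^2B(y)\preceq P\preceq1.001\,\nabla^2B(y)$. The reader may take $P=\nabla^2B(y)$ until Section 4.

Algorithm 1 is the basic step. Algorithm 2 applies it to quadratic objectives. Algorithm 3 applies it to Taylor models of a general objective.

---

**Algorithm 1: Basic step**

**Input.** A point $x\in\mathcal F$, a parameter $\mu>0$, a centered pair $(y,g)$, a quadratic function $q$ with Hessian $Q$, and constants $\bar\alpha\in(0,1/2]$ and $L\ge0$.

**Step 1.1.** Choose $P$ admissible at $y$ and set $\alpha\leftarrow\bar\alpha$.

**Step 1.2.** With $\sigma=(L/(\mu\alpha))^{2/3}$ and $H=P+\sigma I$, solve
$$\begin{pmatrix}\mu H&\alpha Q\\-\alpha Q&\mu H\end{pmatrix}\begin{pmatrix}d\\p\end{pmatrix}=-\begin{pmatrix}(1-\alpha)g+\alpha\nabla q(y)+\mu\nabla B(y)\\0\end{pmatrix}. \tag{4}$$

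**Step 1.3.** Let $s=(d^THd+p^THp)^{1/2}$. If $s>1/20$, set $\alpha\leftarrow\alpha/2$ and go to Step 1.2.

**Step 1.4.** Set $w=y+p$. Return $\alpha$ and
$$x^+=(1-\alpha)x+\alpha w,\qquad y^+=y+d,\qquad g^+=-\mu(\nabla B(y)+Pd).$$

---

**Algorithm 2: Quadratic objectives**

**Input.** A point $x^0\in\mathcal F$, a tolerance $\varepsilon>0$, and $y^c\in\mathcal F_0$ with $\|\nabla B(y^c)\|^*_{y^c}\le\delta$. Set $\mu=\varepsilon/(8\nu)$, $\bar\alpha=1/\sqrt{8\nu}$, and $c=\nabla f(x^0)$. If $c=0$, return $x^0$.

**Step 2.1.** Set $y\leftarrow y^c$ and $\tau\leftarrow0$. While $\tau<1/\mu$, choose $P$ admissible at $y$ and update, in this order,
$$\tau\leftarrow\min\Big\{\frac1\mu,\ \tau+\frac1{25(c^TP^{-1}c)^{1/2}}\Big\},\qquad y\leftarrow y-P^{-1}(\tau c+\nabla B(y)).$$
Then set $y^0=y$, $g^0=c$, and $k\leftarrow0$.

**Step 2.2.** If $(g^k)^T(x^k-y^k)\le\varepsilon/4$, **stop** and return $x^k$.

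**Step 2.3.** Apply Algorithm 1 to $(x^k,y^k,g^k)$ with $q=f$ and $L=0$, obtaining $\alpha_k$ and $(x^{k+1},y^{k+1},g^{k+1})$. Set $k\leftarrow k+1$ and go to Step 2.2.

---

**Algorithm 3: Objectives with Lipschitz Hessians**

**Input.** Tolerances $\varepsilon,\varepsilon_d>0$, a Lipschitz constant $M>0$ of $\nabla^2f$, a point $y^c$ as in Algorithm 2, and $\Gamma\ge\operatorname{osc}(\nabla f(y^c))$. Set
$$L=10^4M,\quad \eta=\min\Big\{\varepsilon,\sqrt{\varepsilon_d^3/L}\Big\},\quad \mu=\min\Big\{\frac{\varepsilon}{8\nu},\frac\eta4\Big\},\quad \bar\alpha=\sqrt{\frac\mu\eta},\quad r=\Big(\frac\eta L\Big)^{1/3}.$$
Set $x^0=y^0=\bar y=y^c$, $g^0=0$, $\theta_0=V_0=1$, and $k\leftarrow0$. Let $q$ be the second-order Taylor polynomial of $f$ at $\bar y$.

**Step 3.1.** If $(g^k)^T(x^k-y^k)\le\varepsilon/4$, $\ \theta_k\Gamma\le\varepsilon/4$, and $V_k\le2$, **stop** and return $x^k$.

**Step 3.2.** If $\|y^k-\bar y\|>r$, set $\bar y\leftarrow y^k$ and replace $q$ by the Taylor polynomial at $\bar y$.

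**Step 3.3.** Apply Algorithm 1 to $(x^k,y^k,g^k)$, obtaining $\alpha_k$ and $(x^{k+1},y^{k+1},g^{k+1})$.

**Step 3.4.** With $\rho_k=(\bar\alpha/\alpha_k)^{2/3}$, set
$$\theta_{k+1}=(1-\alpha_k)\theta_k,\qquad V_{k+1}=\Big(1-\frac{\alpha_k}2\Big)V_k+\frac{\alpha_k}2\rho_k^2 .$$
Set $k\leftarrow k+1$ and go to Step 3.1.

---

In Algorithm 3, $\theta_k$ is the weight that the initial point retains in the average $x^k$, and $V_k$ controls how spread out the averaged points are. For problem (1), $\Gamma$ can be obtained from two linear programs.

## 3 Worst-case complexity

We begin with three lemmas about one call of Algorithm 1. A step is *full* if it ends with $\alpha=\bar\alpha$, and *reduced* otherwise. Throughout, $e=g/\mu+\nabla B(y)$.

**Lemma 1** *System (4) is nonsingular, and Algorithm 1 ends after solving at most $\bar\alpha/\alpha$ systems, where $\alpha$ is the returned value. The points $w$, $x^+$, and $y^+$ belong to $\mathcal F_0$, the pair $(y^+,g^+)$ is centered, and*

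$$g^+=(1-\alpha)g+\alpha\nabla q(w)+\mu\sigma d. \tag{5}$$

*If the step is reduced, then $s>1/54$.*

*Proof* We use subscripts to show dependence on a trial value $\alpha$. Let

$$G_\alpha=H_\alpha+(\alpha/\mu)^2QH_\alpha^{-1}Q,\qquad h_\alpha=e+\alpha(\nabla q(y)-g)/\mu .$$

System (4) is equivalent to $p=(\alpha/\mu)H_\alpha^{-1}Qd$ and $G_\alpha d=-h_\alpha$. Since $G_\alpha\succeq\nabla^2B(y)\succ0$, it is nonsingular, and

$$s_\alpha^2=d^TG_\alpha d=-h_\alpha^Td=h_\alpha^TG_\alpha^{-1}h_\alpha . \tag{6}$$

Thus $s_\alpha\le\|h_\alpha\|_y^*$, and the right-hand side tends to $\|e\|_y^*<1/20$ as $\alpha\to0$. So the halving ends. If it takes $j$ halvings, then $j+1\le2^j=\bar\alpha/\alpha$ systems are solved.

At acceptance, $\|d\|_y,\|p\|_y\le1/20$. Hence $w,y^+\in\mathcal F_0$, and then $x^+\in\mathcal F_0$. By (B1) and admissibility, every $d$ with $\|d\|_y\le1/20$ satisfies

$$\|\nabla B(y+d)-\nabla B(y)-Pd\|_{y+d}^*\le\frac1{361}+\frac{0.001}{19}<\delta . \tag{7}$$

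This shows that $(y^+,g^+)$ is centered. Identity (5) is the first row of (4), rearranged.

Finally, $2^{-2/3}H_\alpha\preceq H_{2\alpha}\preceq H_\alpha$ implies $G_{2\alpha}\succeq2^{-2/3}G_\alpha$. Also $h_{2\alpha}=2h_\alpha-e$. If $2\alpha$ was rejected, (6) gives $1/20<s_{2\alpha}\le2^{4/3}s_\alpha+\delta$, whence $s_\alpha>1/54$. □

The next lemma shows that a reduced step pays for its linear systems through the merit function of $y$.

**Lemma 2** *Let $\psi=q+\mu B$. Every step satisfies*
$$\psi(y^+)-\psi(y)\le4.3\cdot10^{-6}\,\mu/\alpha .$$
*A reduced step satisfies*
$$\psi(y^+)-\psi(y)\le-1.1\cdot10^{-4}\,\mu/\alpha .$$

*Proof* We have $h_\alpha=(1-\alpha)e+(\alpha/\mu)\nabla\psi(y)$. So (6) gives $(\alpha/\mu)\nabla\psi(y)^Td\le-s^2+\delta s$. The second row of (4) gives $(\alpha/\mu)d^TQd=d^THp\le s^2/2$. By (B1) and $\alpha\le1/2$,

$$\frac\alpha\mu\big(\psi(y^+)-\psi(y)\big)\le-s^2+\delta s+\frac{s^2}4+\frac{\alpha s^2}{1.9}\le-0.48s^2+\delta s .$$

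The right-hand side never exceeds $\delta^2/1.92<4.3\cdot10^{-6}$. For $s\ge1/54$ it is below $-1.1\cdot10^{-4}$. □

For the sequence $x$ we use the trapezoidal rule, which involves the mean of $g$ and $g^+$.

**Lemma 3** *Suppose that $\nu\mu\le\varepsilon/8$, and let $\bar g=(g+g^+)/2$.*

*I. If $g^T(x-y)\le\varepsilon/4$, then $\operatorname{gap}(x,g)\le3\varepsilon/4$.*

*II. If $g^T(x-y)>\varepsilon/4$, then $\bar g^T(w-x)\le-\varepsilon/5$.*

*III. If $x\in\mathcal F_0$, then*
$$\bar g^T(w-x)+\mu\big(B(w)-B(x)\big)\le0.02\mu .$$
*If also $g^T(x-y)>\varepsilon/4$, the right-hand side may be replaced by $0.02\mu-0.08\varepsilon$.*

*Proof* By (B3), $\operatorname{gap}(x,g)\le g^T(x-y)+5\nu\mu/2$. This proves (I).

Let $a=\nabla B(y)^T(y-x)$ and $t=\|x-y\|_y$. Then

$$g^T(x-y)\le\mu(a+\delta t),\qquad \bar g=\mu(\zeta-\nabla B(y)), \tag{8}$$

where $\zeta=(e-Pd)/2$ satisfies $\|\zeta\|_y^*\le0.027$.

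For (II), note that $t>0$, and apply (B3) to $c=-\nabla B(y)-\nabla^2B(y)(x-y)/(2t)$. The inequality $c^T(y-x)\le5\nu/2$ reads $t\le2a+5\nu$. The first relation in (8) then gives $\mu a>0.246\varepsilon$. The second gives

$$\frac{\bar g^T(w-x)}\mu\le-a+0.027t+\frac{\sqrt\nu+0.027}{20}\le-0.946a+0.187\nu .$$

Multiplying by $\mu$ proves (II).

For (III), write $D=D_B(x,y)$. Since $\omega(\xi)\ge\xi/2-1/4$ for all $\xi>-1$, (B2) implies $t\le2D+1/2$ and $a\le2D+\nu/2$. By (8), the left-hand side in (III), divided by $\mu$, equals

$$D_B(w,y)-D+\zeta^T(w-x)\le0.0014-D+0.027\,(t+0.05)\le-0.94D+0.02 .$$

The first claim follows from $D\ge0$. If $g^T(x-y)>\varepsilon/4$, then (8) gives $\varepsilon/4<\mu(2.006D+0.502\nu)$. Hence $\mu D>0.09\varepsilon$, which proves the second claim. □

The complexity results use the following assumptions.

**Assumption 1** The set $\mathcal F$ is compact and convex with nonempty interior, $B$ is a $\nu$-self-concordant barrier for it, and a point $y^c$ with $\|\nabla B(y^c)\|_{y^c}^*\le\delta$ is given.

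**Assumption 2** The function $f$ is twice differentiable on $\mathcal F_0$, and $\|\nabla^2f(x)-\nabla^2f(x')\|\le M\|x-x'\|$ for all $x,x'\in\mathcal F_0$.

Under Assumption 1, (B2) gives $B(v)\ge B(y^c)-\delta t+\omega(t)$ with $t=\|v-y^c\|_{y^c}$. Therefore

$$B(y^c)-\min B\le1/4 . \tag{9}$$

In both analyses, we fix any $K$ such that iterations $0,\dots,K-1$ are completed, and define

$$\mathcal E=\sum_{k<K}\frac\mu{\alpha_k}=\mathcal E_{\rm full}+\mathcal E_{\rm red},$$

where the two parts collect the full and the reduced steps. By Lemma 1, these iterations solve at most $\bar\alpha\mathcal E/\mu$ systems. A bound on $\mathcal E$ that does not depend on $K$ therefore also proves termination.

**Theorem 1** *Suppose that Assumption 1 holds, that $f$ is quadratic with an arbitrary Hessian, and that $0<\varepsilon\le R$. From any $x^0\in\mathcal F$, Algorithm 2 generates feasible points $x^k$ with decreasing objective values. It returns an $(\varepsilon,0)$-KKT point after solving*

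$$O\Big(\sqrt\nu\,\Big(\frac R\varepsilon+\log\nu\Big)\Big)$$

*linear systems.*

*Proof* The case $c=0$ is trivial. We first analyze Step 2.1. The inequality $\|\tau c+\nabla B(y)\|_y^*\le\delta$ holds initially. If it holds before a pass through the loop, then the step in $y$ has local norm at most $\delta+1/25<1/20$, and (7) restores it. Thus $(y^0,g^0)$ is centered.

For $v\in\mathcal F$, the quadratic $\pi(t)=f(x^0+t(v-x^0))$ satisfies $\pi'(0)=-3\pi(0)+4\pi(1/2)-\pi(1)$. Hence $|c^T(v-x^0)|\le4R$. By (B1), $\|c\|_y^*\le\operatorname{osc}(c)/2\le4R$. So the first pass gives $\tau\ge\min\{1/\mu,1/(100R)\}$.

Since $\tau\|c\|_y^*\le\sqrt\nu+\delta\le2\sqrt\nu$, every later pass except possibly the last multiplies $\tau$ by at least $1+1/(50\sqrt\nu)$. The number of passes is therefore

$$N_0=O\big(\sqrt\nu\log(2+R/\mu)\big)=O\big(\sqrt\nu\,(R/\varepsilon+\log\nu)\big).$$

By (B1) and (B2), each pass increases $B$ by at most $\sqrt\nu$. Together with (9), this gives

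$$B(y^0)-\min B\le\sqrt\nu N_0+1/4 . \tag{10}$$

We turn to the main loop. Here $\sigma=0$ and $\nabla f$ is affine, so (5) gives $g^k=\nabla f(x^k)$ by induction. By Lemma 3(I), a returned point satisfies (3) with $\varepsilon_d=0$. The trapezoidal rule is exact for $\nabla f$, so Lemma 3(II) gives

$$f(x^{k+1})-f(x^k)=\alpha_k(\bar g^k)^T(w^k-x^k)\le-\alpha_k\varepsilon/5 .$$

A full step has $\mu/\alpha_k=\alpha_k\varepsilon$, because $\bar\alpha^2=\mu/\varepsilon$. Hence $\mathcal E_{\rm full}\le5R$.

Summing Lemma 2 over the iterations yields

$$1.1\cdot10^{-4}\,\mathcal E_{\rm red}\le R+\mu\big(B(y^0)-\min B\big)+4.3\cdot10^{-6}\,\mathcal E_{\rm full}.$$

Using (10) and $\bar\alpha/\mu=\sqrt{8\nu}/\varepsilon$, we conclude that

$$\sum_{k<K}\frac{\bar\alpha}{\alpha_k}=\frac{\bar\alpha\mathcal E}\mu=O\Big(\frac{\sqrt\nu R}\varepsilon+N_0\Big). \tag{11}$$

This proves the theorem. □

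For a general objective, an average of gradients differs from the gradient at the average. To bound the difference, we first record some consequences of the parameter choices in Algorithm 3. We have $\rho_k\ge1$, $V_k\ge1$, $\ \alpha_k\rho_k\le\bar\alpha\le1/2$, and

$$\eta=Lr^3,\qquad \frac\mu{\alpha_k}=\eta\alpha_k\rho_k^3,\qquad \sigma_k^{-1/2}=r\alpha_k\rho_k . \tag{12}$$

Since $H\succeq\sigma_kI$ and $s\le1/20$, it follows that

$$\|d^k\|,\|p^k\|\le\frac{r\alpha_k\rho_k}{20}\le\frac r{40},\qquad \frac{\mu\sigma_k\|d^k\|}{\alpha_k}\le\frac{Lr^2\rho_k^2}{20}. \tag{13}$$

Let $q_k$ be the model used in iteration $k$. By Step 3.2 and (13), the points $w^k$ and $y^{k+1}$ lie within $1.025r$ of its base point.

**Lemma 4** *Suppose that Assumptions 1 and 2 hold. The iterates of Algorithm 3 and the vectors $\hat g^k=g^k+\theta_k\nabla f(x^0)$ satisfy*

$$\|x^k-y^k\|\le\frac{r\sqrt{V_k}}8,\qquad \|\nabla f(x^k)-\hat g^k\|\le\frac{Lr^2V_k}8 .$$

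*Proof* Put $w^{-1}=x^0$ and $\xi^{-1}=0$. For $j\ge0$, put

$$\xi^j=\nabla q_j(w^j)-\nabla f(w^j)+\mu\sigma_jd^j/\alpha_j .$$

By Assumption 2 and (13), $\|\xi^j\|\le0.051Lr^2\rho_j^2$.

Define weights $\beta_{k,-1}=\theta_k$ and $\beta_{k,j}=\alpha_j\theta_k/\theta_{j+1}$ for $0\le j<k$. They sum to one, and by (5),

$$x^k=\sum_j\beta_{k,j}w^j,\qquad \hat g^k=\sum_j\beta_{k,j}\big(\nabla f(w^j)+\xi^j\big).$$

Let $U_k=\sum_j\beta_{k,j}\|w^j-y^k\|^2$ and $X_k=\sum_j\beta_{k,j}\|\xi^j\|$, so that $U_0=X_0=0$. We use the inequality $\|v-d\|^2\le(1+\alpha/2)\|v\|^2+(1+2/\alpha)\|d\|^2$ and then (13) to obtain

$$U_{k+1}\le\Big(1-\frac{\alpha_k}2\Big)U_k+\frac2{\alpha_k}\|d^k\|^2+\alpha_k\|p^k-d^k\|^2\le\Big(1-\frac{\alpha_k}2\Big)U_k+\frac{\alpha_k}2\cdot\frac{r^2\rho_k^2}{64}.$$

Similarly,

$$X_{k+1}\le\Big(1-\frac{\alpha_k}2\Big)X_k+\frac{\alpha_k}2\cdot0.102Lr^2\rho_k^2 .$$

Comparison with Step 3.4 gives $U_k\le r^2V_k/64$ and $X_k\le0.102Lr^2V_k$. The first claim follows from $\|x^k-y^k\|^2\le U_k$.

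For the second, expand each $\nabla f(w^j)$ around $x^k$. The linear terms cancel in the average, so

$$\|\nabla f(x^k)-\hat g^k\|\le\frac M2\sum_j\beta_{k,j}\|w^j-x^k\|^2+X_k\le\frac M2U_k+X_k\le\frac{Lr^2V_k}8 . \qquad\square$$

**Theorem 2** *Suppose that Assumptions 1 and 2 hold. Let $\Gamma$ and $\eta$ be as in Algorithm 3, and let*

$$\Delta=f(y^c)-\inf_{\mathcal F_0}f+\Gamma+\varepsilon .$$

*Then Algorithm 3 returns an $(\varepsilon,\varepsilon_d)$-KKT point. It evaluates the gradient and Hessian of $f$ at*

$$O\Big(\frac\Delta\eta\Big)=O\Big(\frac\Delta\varepsilon+\frac{\Delta\sqrt M}{\varepsilon_d^{3/2}}\Big)$$

*points, all in $\mathcal F_0$. The number of linear systems that it solves is*

$$O\Big(\frac{\sqrt\nu\,\Delta}{\sqrt{\varepsilon\eta}}+\frac\Delta\eta\Big)=O\Big(\frac{\sqrt\nu\,\Delta}\varepsilon+\frac{\sqrt\nu\,\Delta M^{1/4}}{\varepsilon^{1/2}\varepsilon_d^{3/4}}+\frac{\Delta\sqrt M}{\varepsilon_d^{3/2}}\Big).$$

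*Proof* If the algorithm stops at $x^k$, Lemma 4 gives $\|\nabla f(x^k)-\hat g^k\|\le Lr^2\le\varepsilon_d$. Lemma 3(I) gives $\operatorname{gap}(x^k,\hat g^k)\le3\varepsilon/4+\theta_k\Gamma\le\varepsilon$. Thus (3) holds.

We now bound $\mathcal E$. Let $\varphi=f+\mu B$. By (9),

$$\varphi(y^c)-\inf\varphi\le\Delta-\Gamma . \tag{14}$$

Before every full step, at least one of the three tests in Step 3.1 fails. Let $\mathcal E_g$, $\mathcal E_\theta$, and $\mathcal E_V$ be the sums of $\mu/\alpha_k=\eta\bar\alpha$ over the full steps at which the first, second, and third test fails, respectively. Then

$$\mathcal E\le\mathcal E_{\rm red}+\mathcal E_g+\mathcal E_\theta+\mathcal E_V . \tag{15}$$

All sums below run over $k<K$.

*Reduced steps.* By (12) and (13),

$$\sum\|d^k\|\le\frac{r\mathcal E}{20\eta}. \tag{16}$$

Consider a maximal block of iterations that use the same model. The model equals $f$ at the first point $\bar y$ of the block. At the final point $y$, its error is at most $M\|y-\bar y\|^3/6$. This is at most $0.18Mr^2$ times the sum of $\|d^k\|$ over the block. By (16), these errors add up to at most $9\cdot10^{-7}\mathcal E$. Summing Lemma 2 and using (14), we get

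$$-\Delta\le\varphi(y^K)-\varphi(y^0)\le-1.1\cdot10^{-4}\mathcal E_{\rm red}+5.2\cdot10^{-6}\mathcal E .$$

Therefore

$$\mathcal E_{\rm red}\le10^4\Delta+0.05\,\mathcal E . \tag{17}$$

*The test on $\theta_k$.* A step counted in $\mathcal E_\theta$ has $\eta\bar\alpha\le\varepsilon\alpha_k\le4\Gamma\alpha_k\theta_k$. Since $\sum\alpha_k\theta_k=1-\theta_K\le1$,

$$\mathcal E_\theta\le4\Gamma . \tag{18}$$

*The test on $V_k$.* Let $Z_k=(V_k-1)^{3/2}$. By convexity of $t\mapsto t^{3/2}$,

$$Z_{k+1}\le(1-\alpha_k/2)Z_k+(\alpha_k/2)(\rho_k^2-1)^{3/2}.$$

We have $Z_0=0$, and $\rho_k=1$ on full steps. Summing and using (12) gives $\eta\sum\alpha_kZ_k\le\mathcal E_{\rm red}$. Since $V_k>2$ implies $Z_k>1$,

$$\mathcal E_V\le\mathcal E_{\rm red}. \tag{19}$$

The same argument applied to $V_k^{3/2}$, together with $V_K\ge V_0$, gives

$$\eta\sum\alpha_kV_k^{3/2}\le\mathcal E . \tag{20}$$

*The test on the gap.* Let $Y_k=\max\{V_k,\rho_k^2\}$, so that $V_{k+1}\le Y_k$. By Lemma 4 and (13), $\|w^k-x^k\|\le0.15r\sqrt{Y_k}$. The trapezoidal rule gives

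$$f(x^{k+1})-f(x^k)\le\frac{\alpha_k}2\big(\nabla f(x^k)+\nabla f(x^{k+1})\big)^T(w^k-x^k)+\frac{M\alpha_k^3}{12}\|w^k-x^k\|^3 .$$

Applying Lemma 4 to both gradients, we obtain

$$f(x^{k+1})-f(x^k)\le\alpha_k\Big[(\bar g^k)^T(w^k-x^k)+\theta_k\Gamma+0.019\,\eta Y_k^{3/2}\Big].$$

By convexity, $B(x^{k+1})-B(x^k)\le\alpha_k(B(w^k)-B(x^k))$. Let $\chi_k=1$ if the first test fails, and $\chi_k=0$ otherwise. Lemma 3(III) now gives

$$\varphi(x^{k+1})-\varphi(x^k)\le\alpha_k\Big[-0.08\,\varepsilon\chi_k+0.02\mu+\theta_k\Gamma+0.019\,\eta Y_k^{3/2}\Big].$$

By (12) and (20), $\eta\sum\alpha_kY_k^{3/2}\le2\mathcal E$. Since $\mu\le\eta/4$, we also have $\mu\sum\alpha_k\le\mathcal E/4$. Summing, and using (14) and $\eta\le\varepsilon$, gives $0.08\,\mathcal E_g\le\Delta+0.043\,\mathcal E$. Hence

$$\mathcal E_g\le12.5\Delta+0.54\,\mathcal E . \tag{21}$$

Substituting (17)–(19) and (21) into (15) gives $\mathcal E\le20017\Delta+0.64\,\mathcal E$. Thus $\mathcal E\le6\cdot10^4\Delta$.

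The number of systems is at most $\bar\alpha\mathcal E/\mu=\mathcal E/\sqrt{\mu\eta}$, which is the stated bound. Between two evaluations, $y$ travels a distance greater than $r$. By (16), there are at most $1+\mathcal E/(20\eta)$ evaluations. Each is made at some $y^k\in\mathcal F_0$. □

## 4 Implementation and arithmetic cost

For problem (1), no basis of the null space of $A$ is needed. In the original variables, $H$ is diagonal and $Q$ is the unreduced Hessian. With $\mathrm i=\sqrt{-1}$, system (4) becomes

$$\begin{pmatrix}\mu H-\mathrm i\alpha Q&A^T\\A&0\end{pmatrix}\begin{pmatrix}d+\mathrm ip\\\lambda\end{pmatrix}=-\begin{pmatrix}(1-\alpha)g+\alpha\nabla q(y)+\mu\nabla B(y)\\0\end{pmatrix}. \tag{22}$$

This complex symmetric matrix has the size and sparsity pattern of the Newton matrix of Birgin et al. (2021). By Lemma 1 and the full row rank of $A$, it is nonsingular for every symmetric $Q$.

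The freedom in the choice of $P$ allows the partial updating of Karmarkar (1984).

**Corollary 1** *For problem (1) with $n\ge2$, under the hypotheses of Theorem 1, Algorithm 2 can be implemented with*

$$O\Big(n^3\Big(\frac R\varepsilon+\log n\Big)\log\frac{nR}\varepsilon\Big)$$

*exact arithmetic operations, square roots included.*

*Proof* Let $N=\sqrt n\,(R/\varepsilon+\log n)$. For each finite bound, let $\kappa_i$ be the inverse square of its slack at $y$. Store a weight $\tilde\kappa_i$, and reset it to $1.0005\kappa_i$ initially and whenever it leaves $[\kappa_i,1.001\kappa_i]$. The stored weights define an admissible diagonal matrix $P$.

A step of local norm at most $1/20$ changes the vector $(\log\kappa_i)$ by $O(\sqrt n)$ in the $\ell_1$ norm. Between two resets, $\log\kappa_i$ changes by at least an absolute constant. Hence there are $O(\sqrt nN)$ resets.

By (11), only $O(\log N)$ distinct values of $\alpha$ are ever tried. For each of them, and for the matrix of Step 2.1, compute the inverse when it is first needed, at cost $O(n^3)$. A reset is a rank-one change that preserves nonsingularity, so it costs $O(n^2)$ per inverse. Each solve also costs $O(n^2)$. The total is $O(n^{5/2}N\log N)$. □

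## 5 Final remarks

Theorem 1 shows that the factor $\sqrt\nu$ in the complexity of barrier methods does not require a convex objective, provided the objective is quadratic and the goal is a first-order point. Theorem 2 extends the argument to objectives with Lipschitz Hessians, with an evaluation count that has no explicit dependence on $\nu$. Both theorems also cover bounded sets described by convex quadratic inequalities or linear matrix inequalities.

The factor $\sqrt n$ cannot be removed by any method that starts at the analytic center, takes steps of local norm at most one, and returns a convex combination of the points reached. To see this, let $f(x)=\sum x_i$ on $[-1,1]^n$, where $R=2n$ and $\nabla^2B\succeq2I$. After $k$ such steps, every returned point has $\|x\|\le k$, so $\operatorname{gap}(x,\nabla f(x))\ge n-k\sqrt n$. The tolerance $\varepsilon=R/4$ then requires $k\ge\sqrt n/2$. We have not proved that the product $\sqrt n\,R/\varepsilon$ is optimal for small $\varepsilon$.

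The results do not certify second-order conditions, and they do not address rounding errors. The constants were chosen to make the proofs easy to check, and no numerical experiments were performed.
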